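# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE LOWER-BOUND ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower-bound algorithm of Böhning and Lindsay replaces the Hessian in the Newton-Raphson step by a fixed negative definite lower bound. We give a short, self-contained proof of their theorem: as long as the steps stay in the parameter space, the algorithm is monotonic, the score tends to zero if the objective function is bounded above, and convergence is linear. The last assertion is false as originally printed and needs a correction. We prove it, from some step on, whenever the iterates cluster at a stationary point with negative definite Hessian. Unless that point is reached in finitely many steps, the ratio of successive errors tends in every norm to an eigenvalue of the rate matrix, and this eigenvalue lies in $[0,1)$. The proof follows the largest coordinate of the error, an idea that goes back to Poincaré.

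*Key words and phrases*: Maximum likelihood estimation, lower-bound algorithm, monotonicity, linear convergence, Poincaré's theorem.

## 1. Introduction and overview

Suppose that a log-likelihood $l$ is to be maximized, and that its Hessian is everywhere bounded below by one negative definite matrix $B$. Böhning and Lindsay (1988) proposed the iteration

$$\pi_{j+1}=\pi_j-B^{-1}\nabla l(\pi_j). \tag{1.1}$$

Their main result, Theorem 4.1, has three parts:

- (a) The algorithm is *monotonic*.
- (b) The *score tends to zero* if $l$ is bounded above.
- (c) The iterates converge *linearly* to the solution $\hat\pi$, with rate $\|M\|<1$, where

$$M=I-B^{-1}\nabla^2l(\hat\pi). \tag{1.2}$$

They define linear convergence by the ratio of successive Euclidean errors.

The difficulty lies in (c). The original argument for it is not valid, and the Euclidean norm of $M$ can exceed 1. The standard treatment linearizes the iteration and applies Ostrowski's theorem (Ortega and Rheinboldt (1970), Chapter 10). This gives a contraction in a specially chosen norm, or a bound on the $j$-th root of the error; see also Hero and Fessler (1995) and Douc and Le Corff (2023). Neither conclusion controls the ratio of successive Euclidean errors.

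The results known to us that do control this ratio are harder, and they carry extra assumptions. Bégout *et al.* (2026) find the limiting direction of gradient iterates with the help of the theory of hyperbolic fixed points, for a $C^3$ function whose Hessian has simple eigenvalues. Poincaré's (1885) theorem on recurrences, and its version for systems by Máté and Nevai (1990), require eigenvalues of distinct moduli. Pituk (2002) drops that requirement, but concludes with $j$-th roots instead of ratios.

The proof given here uses only Taylor's formula and the diagonalization of a symmetric matrix. It needs no surrogate function, no preliminary lemma and none of the theorems just cited. Repeated and zero eigenvalues need no separate treatment, and the Hessian need not be continuous. For (c) we assume that $\hat\pi$ is a stationary point with negative definite Hessian and that it is a cluster point of the iterates. Neither negative definiteness nor clustering can be omitted.

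The simplification concerns the theorem with linear convergence measured as its authors measure it. For (a) and (b) we use the original Taylor expansion in better coordinates. That is the textbook computation for the gradient method (Nesterov (2004), Section 1.2.3; compare Lange *et al.* (2021), Proposition 2.8), and we claim no improvement on it. In (c), the linearization is standard, and the idea of following a largest coordinate comes from the classical proof of Poincaré's theorem (see Elaydi (2005), Chapter 8). Our contribution is to reduce the rest of the argument to one pair of inequalities and one upper limit.

Section 2 fixes notation, and Section 3 shows by examples how (c) must be read. Section 4 contains the theorem and its proof. Section 5 treats concave likelihoods, for which the clustering condition is automatic.

## 2. Notations and definitions

- The parameter space $\Pi\subseteq\mathbb R^p$ is open, and $l:\Pi\to\mathbb R$ is twice differentiable.
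- For symmetric matrices, $A\ge C$ means that $A-C$ is nonnegative definite, and $A>C$ that it is positive definite.
- $B<0$ is a fixed symmetric matrix.
- $\|v\|$ is the Euclidean norm, $\|v\|_\infty=\max_i|v_i|$, and $\|v\|_B=(-v^TBv)^{1/2}$. The same symbols denote the induced matrix norms.

As in the original paper, the problem is unconstrained. We take this to mean that each segment from $\pi_j$ to $\pi_{j+1}$ lies in $\Pi$, which is automatic for $\Pi=\mathbb R^p$.

The sequence converges *linearly* to $\hat\pi$ if, for some $c<1$ and all large $j$,

$$\|\pi_{j+1}-\hat\pi\|\le c\,\|\pi_j-\hat\pi\|. \tag{2.1}$$

## 3. Convergence and the choice of norm

The examples of this section are not used in the proof.

*Example A.* (The printed rate can exceed 1) Let $l(\pi)=\pi^TH\pi/2$, with

$$H=\begin{pmatrix}-3&4\\4&-48\end{pmatrix},\qquad B=\begin{pmatrix}-4&0\\0&-64\end{pmatrix},\qquad\text{so that}\quad M=\begin{pmatrix}1/4&1\\1/16&1/4\end{pmatrix}.$$

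Here $B\le H<0$, $\hat\pi=0$ and $\pi_{j+1}=M\pi_j$. The first step from $(0,1)^T$ leads to $(1,1/4)^T$, which is farther from the solution. Thus $\|M\|>1$, and (2.1) cannot be required for every $j$. Each later step halves the error.

The original proof equates $\|B^{-1}\|$ with $1/\|B\|$, and equates $\|M\|$ with one minus the largest eigenvalue of $B^{-1}H$. Both identities fail here.

*Example B.* (Two hypotheses are needed) If $\nabla^2l(\hat\pi)$ is singular, then 1 is an eigenvalue of $M$, so no induced norm of $M$ is below 1. For instance, $l(\pi)=-\pi^4$ on $(-1,1)$ with $B=-12$ gives $\pi_{j+1}=\pi_j-\pi_j^3/3$, and the error ratio tends to 1.

Something must also tie the sequence to $\hat\pi$. For $l=\cos$ and $B=-1$, an iteration started at a minimum never moves.

*Example C.* (The spectral radius is not enough) The linear map $(x,y)\mapsto(2y,x/8)$ has eigenvalues $\pm1/2$, so Ostrowski's theorem applies to it. Yet along the orbit of $(0,1)$ the Euclidean error ratios alternate forever between $2$ and $1/8$. A proof of (2.1) must therefore use more than the spectral radius. We shall use the fact that the eigenvalues of $M$ are *nonnegative*.

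## 4. The lower-bound algorithm

THEOREM 4.1. *Suppose that $\nabla^2l(\pi)\ge B$ for all $\pi\in\Pi$, and let $(\pi_j)$ be generated by* (1.1), *with its steps in $\Pi$.*

(a) *Monotonicity: $l(\pi_{j+1})\ge l(\pi_j)$, strictly if $\pi_{j+1}\neq\pi_j$.*

(b) *Convergence of the score: If $l$ is bounded above, then $\nabla l(\pi_j)\to0$.*

(c) *Rate of convergence: Let $\hat\pi\in\Pi$ be a cluster point of $(\pi_j)$ with $\nabla l(\hat\pi)=0$ and $\nabla^2l(\hat\pi)<0$. Then $\pi_j\to\hat\pi$. The eigenvalues of $M$ lie in $[0,1)$, and the largest is $\rho=\|M\|_B$. Either $\pi_j=\hat\pi$ for all large $j$, or there is an eigenvalue $\lambda$ of $M$ such that*

$$\frac{\|\pi_{j+1}-\hat\pi\|}{\|\pi_j-\hat\pi\|}\longrightarrow\lambda\le\rho<1. \tag{4.1}$$

*The same limit holds with any other norm in place of $\|\cdot\|$.*

PROOF. Substitute $\pi=Sx$, where $S^TBS=-I$. Since $-B^{-1}=SS^T$, this reduces the theorem to the case $B=-I$, in which the step is $\pi\mapsto\pi+\nabla l(\pi)$.

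For (a) and (b), put $g=\nabla l(\pi_j)=\pi_{j+1}-\pi_j$. By Taylor's formula, for some $\xi$ on the step,

$$l(\pi_{j+1})-l(\pi_j)=g^Tg+g^T\nabla^2l(\xi)g/2\ \ge\ \|g\|^2/2 .$$

This gives (a). It also gives (b), because the increments of a bounded increasing sequence tend to zero.

For (c), translate and rotate so that $\hat\pi=0$ and $M=I+\nabla^2l(0)=\operatorname{diag}(\mu_1,\dots,\mu_p)$. From $-I\le\nabla^2l(0)<0$ we get $0\le\mu_i<1$, and $\|M\|_B=\max_i\mu_i=\rho$. By the definition of the Hessian, the step from $\pi$ ends at $M\pi+o(\|\pi\|_\infty)$. Inside a small cube centered at 0, it therefore multiplies $\|\pi\|_\infty$ by at most $(1+\rho)/2$. The sequence enters this cube, so $\pi_j\to0$.

If the sequence reaches 0, it stays there. Otherwise put $u_j=\pi_j/\|\pi_j\|_\infty$ and $r_j=\|\pi_{j+1}\|_\infty/\|\pi_j\|_\infty$. Then $r_ju_{j+1}=Mu_j+o(1)$, so in each coordinate $i$,

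$$r_j\,|u_{j+1,i}|=\mu_i\,|u_{j,i}|+o(1). \tag{4.2}$$

For each $j$ choose a *leading* coordinate, that is, an $i$ with $|u_{j,i}|=1$, and write $\lambda_j$ for its $\mu_i$. Applying (4.2) to the leading coordinates at times $j$ and $j+1$ gives, respectively, the two inequalities

$$\lambda_j-o(1)\ \le\ r_j\ \le\ \lambda_{j+1}+o(1). \tag{4.3}$$

The $\lambda_j$ take finitely many values. By (4.3) they are eventually nondecreasing, hence eventually equal to one eigenvalue $\lambda$, and $r_j\to\lambda$.

Now take upper limits in (4.2). With $L_i=\limsup_j|u_{j,i}|\le1$, we obtain

$$\lambda L_i=\mu_iL_i .$$

For each $i$, then, either $\mu_i=\lambda$ or $u_{j,i}\to0$. Hence $Mu_j=\lambda u_j+o(1)$, so that

$$\pi_{j+1}=\lambda\pi_j+o(\|\pi_j\|_\infty).$$

Taking any norm of both sides gives (4.1). $\square$

Note that (4.1) gives linear convergence in the Euclidean sense (2.1), with any $c\in(\lambda,1)$. Since $\lambda$ is an eigenvalue of $M$, we have $\lambda\le\|M\|$. The printed rate is thus a valid upper bound for the limiting ratio, and the printed inequality $\|M\|<1$ holds once $\|M\|$ is read as $\|M\|_B$.

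The bound $\rho$ in (4.1) cannot be lowered. To see this for $\rho>0$, choose $\varepsilon>0$ smaller than $\rho$, than $1-\rho$, and than half of every gap between distinct $\mu_i$. A sufficiently small cube about $\hat\pi$ is mapped into itself, and on it (4.3) holds with $\varepsilon$ in place of $o(1)$. Start in this cube at a point with $\lambda_0=\rho$. By induction, $r_j\ge\rho-\varepsilon>0$ and $\lambda_j=\rho$ for all $j$, so $\lambda=\rho$.

## 5. Applications

### 5.1 *Concave likelihoods*

For a concave likelihood with a nondegenerate maximum, part (c) applies from every starting value. We show this by the usual averaged-Hessian argument (Polyak (1987), Section 1.4), which also gives a contraction in $\|\cdot\|_B$ from the first step.

COROLLARY 5.1. *Let $l$ be concave and twice continuously differentiable on $\mathbb R^p$, with $\nabla^2l\ge B$. Suppose that $l$ has a maximum at $\hat\pi$ and that $\nabla^2l(\hat\pi)$ is nonsingular. Then for every $\pi_0$ there is a $c<1$ such that*

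$$\|\pi_{j+1}-\hat\pi\|_B\le c\,\|\pi_j-\hat\pi\|_B\qquad\text{for all } j\ge0 .$$

*In particular, all the conclusions of Theorem* 4.1 *hold.*

PROOF. Take $B=-I$ and $\hat\pi=0$ as before. The step from $\pi$ ends at $K(\pi)\pi$, where

$$K(\pi)=I+\int_0^1\nabla^2l(t\pi)\,dt .$$

The integrand lies between $-I$ and $0$, and it is negative definite near $t=0$. Hence $0\le K(\pi)<I$. By continuity, the maximum $c$ of $\|K(\pi)\|$ over the ball $\|\pi\|\le\|\pi_0\|$ is less than 1. By induction, the iterates stay in this ball and satisfy the inequality. $\square$

### 5.2 *Logistic regression*

Let the design matrix $X$ have full column rank, and suppose that the maximum likelihood estimate exists. The Hessian is $-X^T\operatorname{diag}\{p_i(1-p_i)\}X$, where the $p_i$ are the success probabilities. It is negative definite and bounded below by $B=-X^TX/4$, the bound used by Böhning and Lindsay, so Corollary 5.1 applies.

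Write $\hat p_i$ for the fitted probabilities. Since $1-4\hat p_i(1-\hat p_i)=(2\hat p_i-1)^2$, we have

$$M=(X^TX)^{-1}X^T\operatorname{diag}\{(2\hat p_i-1)^2\}X .$$

From any starting value, therefore, the algorithm either reaches the estimate in finitely many steps or has a limiting Euclidean error ratio of at most $\max_i(2\hat p_i-1)^2$.

## REFERENCES

Bégout, P., Bolte, J., Mariotti, T. and Silva, F. J. (2026). Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent, arXiv:2604.11213.

Böhning, D. and Lindsay, B. G. (1988). Monotonicity of quadratic-approximation algorithms, *Ann. Inst. Statist. Math.*, **40**, 641–663.

Douc, R. and Le Corff, S. (2023). Asymptotic convergence of iterative optimization algorithms, arXiv:2302.12544.

Elaydi, S. (2005). *An Introduction to Difference Equations*, 3rd ed., Springer, New York.

Hero, A. O. and Fessler, J. A. (1995). Convergence in norm for alternating expectation-maximization (EM) type algorithms, *Statist. Sinica*, **5**, 41–54.

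Lange, K., Won, J.-H., Landeros, A. and Zhou, H. (2021). Nonconvex optimization via MM algorithms: convergence theory, arXiv:2106.02805.

Máté, A. and Nevai, P. (1990). A generalization of Poincaré's theorem for recurrence equations, *J. Approx. Theory*, **63**, 92–97.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Ortega, J. M. and Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

Pituk, M. (2002). More on Poincaré's and Perron's theorems for difference equations, *J. Difference Equ. Appl.*, **8**, 201–216.

Poincaré, H. (1885). Sur les équations linéaires aux différentielles ordinaires et aux différences finies, *Amer. J. Math.*, **7**, 203–258.

Polyak, B. T. (1987). *Introduction to Optimization*, Optimization Software, New York.
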